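# One-bit Compressed Sensing without the Irreducible Error

Claude

*Autonomous unpublished manuscript*

## Abstract

In one-bit compressed sensing (1-bit CS) with an unknown link function, sub-Gaussian measurements leave an error that does not decrease with the sample size $n$. Chen & Banerjee (2015) showed that scaling all measurement vectors by one factor trades this error against the variance of their $k$-support norm estimator. We show that the trade-off disappears when each vector receives its own random factor, or *gain*. A reweighted $k$-support norm estimator then attains the Gaussian rate $\sqrt{k\log(ep/k)/n}$ for every $k$-sparse signal in $\mathbb R^p$ and every isotropic sub-Gaussian ensemble, and it tolerates misspecified sparsity. The link need not be monotone or continuous. For Bernoulli measurements and smooth links, we determine the minimax error with a common gain, with bounded gains and with unrestricted gains. Reaching the last of these rates in all dimensions takes an average power of order exactly $\log^* n$.

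## 1 Introduction

One-bit compressed sensing (Boufounos & Baraniuk, 2008) recovers a sparse unit vector $\mathbf x^*\in\mathbb R^p$ from one bit per linear measurement. In the noisy model of Plan & Vershynin (2013), the bit $y_i$ has conditional mean $\theta(\langle\mathbf u_i,\mathbf x^*\rangle)$ for an unknown link $\theta$. We write $D=k\log(ep/k)$, where $k$ is the sparsity level.

Earlier results depend strongly on the law of $\mathbf u_i$. For Gaussian vectors, the optimal rate $\sqrt{D/n}$ is attained whenever $\theta$ is correlated with the identity (Plan et al., 2017). The noiseless sign link allows faster rates (Matsumoto & Mazumdar, 2024; Chen & Maleki, 2026). The Gaussian theory extends to elliptical laws (Goldstein et al., 2018) and to known smooth densities (Yang et al., 2017). For general sub-Gaussian vectors, such as Bernoulli vectors, the bounds contain an irreducible term (Ai et al., 2014; Genzel & Kutyniok, 2018; Goldstein & Wei, 2019). Dai et al. (2021) avoid this term for monotone Lipschitz links under an identifiability condition, at the rate $\sqrt k\log(np)/n^{1/3}$. Additive dithering removes it for known quantizers, by shifting their thresholds (Thrampoulidis & Rawat, 2020; Dirksen & Mendelson, 2021).

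The closest work is Chen & Banerjee (2015, Theorems 5 and 8). For links with $\theta'(0)=\nu>0$ and $|\theta''|\le\phi$, they multiply all measurement vectors by a small gain $h$. Their irreducible term is then $O(\sqrt h)$, while their stochastic terms grow like $1/h$. For fixed $k$ and $p$, the best choice of $h$ in their bounds gives $O(n^{-1/6})$.

In this paper the gain varies from row to row. We obtain the Gaussian rate with no irreducible term, for every isotropic sub-Gaussian ensemble. For Bernoulli vectors and links with $\theta'(0)\ge\nu$ and $|\theta''|\le\phi$, our upper and lower bounds match. With $A=\nu^2/\phi\le1/2$ and $n\ge n_0(A)$, the minimax errors have the following orders, capped at 1.

| Gains, chosen in advance | Minimax error |
|---|---|
| One common gain | $A^{-1/2}(D/n)^{1/4}$ |
| Bounded by $\nu/\phi$ | $A^{-1}\sqrt{(D+\log n)/n}$ |
| Unrestricted | $A^{-1}\sqrt{D/n}$ |

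The last rate is attained with mean square gain of order $(\nu/\phi)^2\log^*n$, where $\log^*$ is the iterated logarithm. For fixed $k,p$, no smaller order suffices. We also prove the rate $\sqrt{D/n}$ for measurable links that are regular only at the origin, provided their odd part is not a multiple of the sign function.

Several ingredients have precedents. Inverse-density weighting by one continuous variable comes from the special regressor method of Lewbel (2000), and Khan & Tamer (2010) showed that heavy tails matter for its rate. Horowitz & Härdle (1996) compare integrals of an unknown link across values of discrete covariates. Cornacchia et al. (2025) use random input shifts to simplify unknown links under Gaussian designs. Our main new step is to rescale each measurement's weight by its current fitted value, which makes the bias contract from round to round.

Section 2 defines the gains and the estimator. Sections 3 and 4 treat smooth and general links. Section 5 proves the lower bounds, and Section 6 concludes.

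## 2 1-bit CS with Random Gains

Let $\mathbf x^*$ be any unit vector, let the user choose $1\le k\le p$, and let $\sigma_k$ be the distance from $\mathbf x^*$ to the set of $k$-sparse unit vectors. Thus $\sigma_k=0$ if the sparsity is correct or over-specified. In general, $\sigma_k$ is at most $\sqrt2$ times the norm of the entries outside the largest $k$.

The *base vectors* $\mathbf a_i$ are independent copies of a vector $\mathbf a$ with
$$\mathbf E[\mathbf a\mathbf a^T]=\mathbf I,\qquad \|\langle\mathbf a,\mathbf w\rangle\|_{L^l}\le K\sqrt l\,\|\mathbf w\|_2\quad(l\ge1,\ \mathbf w\in\mathbb R^p).$$
The entries of $\mathbf a$ need not be independent. In Sections 2–4, $C$ and $c$ denote positive constants depending only on $K$. By Cauchy–Schwarz,
$$\|\mathbf E[X\mathbf a]\|_2\le\|X\|_{L^2}\tag{1}$$
for every scalar random variable $X$.

We measure with $\mathbf u_i=\epsilon_ihs_i\mathbf a_i$. Here $h>0$ is fixed, $\epsilon_i$ is a uniform sign, and $s_i>0$ has density $\pi$. These variables are independent and known to the decoder. The samples are i.i.d., and $y_i\in\{\pm1\}$ has mean $\theta(\langle\mathbf u_i,\mathbf x^*\rangle)$ given $(\epsilon_i,s_i,\mathbf a_i)$. Put $\tilde y_i=\epsilon_iy_i$, $\xi_i=\langle\mathbf a_i,\mathbf x^*\rangle$ and $\theta_o(z)=(\theta(z)-\theta(-z))/2$. Then
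$$\mathbf E[\tilde y_i\mid s_i,\mathbf a_i]=\theta_o(hs_i\xi_i).$$

Let $\mathcal P_k(\mathbf z)$ maximize $\langle\mathbf z,\cdot\rangle$ over $k$-sparse unit vectors. It keeps the $k$ entries of largest magnitude and normalizes, which is the closed form of the $k$-support norm estimator of Chen & Banerjee (2015). Let $\|\mathbf z\|_{(2k)}$ be the supremum of $\langle\mathbf z,\mathbf w\rangle$ over $2k$-sparse unit vectors $\mathbf w$.

**Lemma 1** *For all $\mathbf z$ and $\mu>0$,*
$$\|\mathcal P_k(\mathbf z)-\mathbf x^*\|_2\le\sigma_k+\frac2\mu\|\mathbf z-\mu\mathbf x^*\|_{(2k)}.$$

*Proof:* Let $\mathbf v=\mathcal P_k(\mathbf z)$, and let $\mathbf x'$ be a $k$-sparse unit vector at distance $\sigma_k$ from $\mathbf x^*$. Since $\langle\mathbf z,\mathbf x'-\mathbf v\rangle\le0$,
$$\|\mathbf v-\mathbf x^*\|_2^2-\sigma_k^2=2\langle\mathbf x^*,\mathbf x'-\mathbf v\rangle\le2\|\mathbf x^*-\mathbf z/\mu\|_{(2k)}\big(\|\mathbf v-\mathbf x^*\|_2+\sigma_k\big).$$
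Factoring the left side gives the claim. ■

### 2.1 Gain Schemes

A *scheme* consists of a non-increasing density $\pi$ on $(0,\infty)$ and a relatively closed set of scales $\mathcal M\subseteq(0,\infty)$ containing $[1/2,\infty)$. Write $m(\tau)=\min(\mathcal M\cap[\tau,\infty))$. The scheme has *cost* $\ell\ge1$ if
$$\pi(1/m)\ge\tfrac1{10}\min(m,1)^3\quad\text{for }m\in\mathcal M,\tag{2}$$
$$m(\tau)^2\le\ell\,r\,\pi(2r)\quad\text{for }n^{-1/2}\le\tau\le\tfrac12,\text{ where }r=\tau/m(\tau).\tag{3}$$
We use three schemes. In each, (2) follows by substitution.

**(I) Bounded gains.** Take $\mathcal M=[1/2,\infty)$ and
$$\pi(s)=\frac14+\frac1{2(s+1/n)\log(2n+1)},\qquad 0<s\le2.$$
In (3) we have $m(\tau)=1/2$ and $r\pi(2r)\ge1/(6\log(2n+1))$. The cost is $\ell=2\log(2n+1)$.

**(II) Low power.** Let $T_1=2$ and $T_{j+1}=2^{T_j}$. Take $\mathcal M=[1/2,\infty)\cup\{1/T_j:T_j\le\sqrt n\}$ and
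$$\pi(s)\propto\frac{1\{s\le2\}}{s\log^2(16/s)}+\sum_{T_j\le\sqrt n}T_j^{-3}\,1\{s\le T_j\}.$$
The right side has mass between $0.4$ and $1$, so $\mathbf E[s^2]=O(\log^*n)$. If $T_j\le1/\tau<T_{j+1}$ in (3), then $m(\tau)=1/T_j$ and $r>2^{-T_j}$. Hence $r\pi(2r)\ge1/(2\log^2(8/r))\ge1/(7T_j^2)$, and the cost is $\ell=7$.

**(III) Heavy tails.** Take $\mathcal M=(0,\infty)$ and $\pi(s)=2(1+s)^{-3}$. Here $r=1$ in (3), and the cost is $\ell=4$.

### 2.2 The Reweighted Estimator

A *kernel* is a bounded measurable function $q$ vanishing outside $(0,R]$. We require $R=1$, except in scheme (III), where any $R\ge1$ is allowed. Set
$$B=\max(1,R^3\|q\|_\infty),\qquad G(r)=\int_0^\infty\theta_o(hrz)q(z)\,dz,$$
$$\mu=G(1),\qquad H(r)=G(r)-\mu r.$$
The function $H$ is odd and vanishes at $0$ and $\pm1$. For $m\in\mathcal M$, possibly depending on $\mathbf a_i$, define
$$Y_i(m)=\tilde y_i\,\frac{m\,q(s_im)}{\pi(s_i)}.$$
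A change of variables and (2) give
$$\mathbf E[Y_i(m)\mid\mathbf a_i]=G(\xi_i/m),\quad \mathbf E[\,|Y_i(m)|\mid\mathbf a_i]\le B,\quad |Y_i(m)|\le10B\max(m,m^{-2}).\tag{4}$$
In scheme (III), the last bound also uses $\pi(R/m)\ge R^{-3}\pi(1/m)$.

If we could take $m=|\xi_i|$, then $mY_i(m)$ would have conditional mean exactly $\mu\xi_i$, whatever the link. We therefore match $m$ to the current fitted value. When the scheme lacks that scale, we use a larger one and estimate the resulting defect $H$.

**Refinement step.** The input is a vector $\mathbf v$, a radius $\rho\le1$, and two fresh batches $I',I''$ of $N$ samples each. With $\operatorname{sgn}(0)=1$, put
$$\tau_i=\langle\mathbf a_i,\mathbf v\rangle,\quad \bar\tau_i=\min\{\max(|\tau_i|,\rho),\rho^{-1/2}\},\quad m_i=m(\bar\tau_i),\quad r_i=\operatorname{sgn}(\tau_i)\,\bar\tau_i/m_i.$$
Call $i\in I'$ *selected* if $1/2\le|\tau_i|\le8K^2$. For such $i$ and $0<r\le1$, let
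$$W_i(r)=\operatorname{sgn}(\tau_i)\big[Y_i(|\tau_i|/r)-rY_i(|\tau_i|)\big],\qquad W_i(-r)=-W_i(r).$$
Let $\hat H$ be the average of these functions, truncated to $[-1,1]$, or zero if nothing is selected. Note that $\hat H(\pm1)=0$. The output is $\mathcal P_k(\mathbf z)$, where
$$\mathbf z=\frac1N\sum_{i\in I''}m_i\big[Y_i(m_i)-\hat H(r_i)\big]\mathbf a_i.$$

**Estimator.** Given $t\ge1$, put
$$\Delta=2B\sqrt{C_1(D+\ell t)/n},\qquad J=\lfloor\log_2(1/\Delta)\rfloor,$$
with $C_1$ from Lemma 3. If $J\le0$, return $\mathbf e_1$. Otherwise set $\mathbf v_0=\mathbf 0$, and for $j=0,\dots,J-1$:

1. Refine $\mathbf v_j$ with $\rho_j=2^{-j}$ and $N_j=\lfloor2^{j-J-1}n\rfloor$.
2. If the output is within $2\rho_j$ of $\mathbf v_j$, call it $\mathbf v_{j+1}$. Otherwise set $\mathbf v_{j+1}=\mathbf v_j$.

Return $\hat{\mathbf x}=\mathbf v_J$. The batches use at most $n$ samples, and all measurements are non-adaptive.

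## 3 Recovery Analysis: Smooth Links

We use Bernstein's inequality in a separable Hilbert space (Pinelis, 1994). If $\mathbf E\|V\|^l\le l!\,v^2b^{l-2}/2$ for all integers $l\ge2$, then for $t\ge1$ the mean $\bar V$ of $N$ independent copies of $V$ satisfies
$$\|\bar V-\mathbf EV\|\le C\big(v\sqrt{t/N}+bt/N\big)\tag{5}$$
with probability at least $1-e^{-t}$.

**Lemma 2** *Let $(X_i,\mathbf a_i)$ be i.i.d., with $|X|\le B/\rho$ and $\|\mathbf E[X^2\mid\mathbf a]\|_{L^2}\le B^2$. For $t\ge1$, with probability at least $1-e^{-t}$,*
$$\Big\|\frac1N\sum_{i=1}^NX_i\mathbf a_i-\mathbf E[X\mathbf a]\Big\|_{(2k)}\le CB\Big(\sqrt{\frac{D+t}N}+\frac{D+t}{\rho N}\Big).$$

*Proof:* For a unit vector $\mathbf w$, Cauchy–Schwarz gives $\mathbf E|X\langle\mathbf a,\mathbf w\rangle|^l\le(B/\rho)^{l-2}B^2(K\sqrt{2l})^l$. So (5) applies with $v=CB$ and $b=CB/\rho$. Take a $1/2$-net of the unit sphere on each support of size $\min(2k,p)$. These nets have at most $e^{CD}$ points in total, and the norm is at most twice the maximum over them. A union bound finishes the proof. ■

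We call the kernel *$\kappa$-linearizing* if $\mu\ge1/2$ and
$$|H(r')-H(r)|\le\kappa\big(|r'-r|+|r'-r|^2\big)\quad\text{for all }r'\in\mathbb R,\ r\in[-1,1].\tag{6}$$
In scheme (III), we require (6) only for $r=\pm1$.

**Lemma 3** *There are $0<\kappa\le1/2$ and $C_1\ge1$, depending only on $K$, with the following property. Let the kernel be $\kappa$-linearizing, $t\ge1$ and $n^{-1/2}\le\rho\le1$. Suppose that $\mathbf v$ is a fixed unit vector with $\|\mathbf v-\mathbf x^*\|_2\le\rho$, or that $\mathbf v=\mathbf 0$ and $\rho=1$. If $N\rho^2\ge C_1B^2(D+\ell t)$, then with probability at least $1-e^{-t}$,*
$$\|\mathcal P_k(\mathbf z)-\mathbf x^*\|_2\le\sigma_k+\rho/4.$$

*Proof:* Symbols without subscripts refer to a further independent sample, and $L^2$ norms are taken over that sample. We use three events, each with failure probability at most $e^{-3t}$.

*Step 1: the correction.* We claim that
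$$\|m(\hat H(r)-H(r))\|_{L^2}\le C(\kappa+C_1^{-1/2})\rho.\tag{7}$$
In scheme (III), or when $\rho=1$, we have $|r|=1$ and the left side is zero. Otherwise $\mathbf v$ is a unit vector, $R=1$, and (6) holds on all of $[-1,1]$.

Since $\mathbf E\tau^2=1$ and $\mathbf E\tau^4\le16K^4$, the events $|\tau|<1/2$ and $|\tau|>8K^2$ each contribute at most $1/4$ to $\mathbf E\tau^2$. A sample is therefore selected with probability at least $1/(128K^4)$. By Chernoff's bound, at least $cN$ samples are selected, except with probability $e^{-cN}\le e^{-3t}$. Condition on the selected index set. The selected samples are then i.i.d.

By (4), the linear parts cancel in the conditional mean of $W_i$:
$$\mathbf E[W_i(u)\mid\mathbf a_i]=H(u\xi_i/\tau_i)-uH(\xi_i/\tau_i),\qquad 0<|u|\le1.$$
Also $|\xi_i/\tau_i-1|\le2|\xi_i-\tau_i|$, and the second moment of $\xi_i-\tau_i$ given selection is at most $C\rho^2$. Applying (6) at $u$ and at $1$ gives
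$$|\mathbf EW_i(u)-H(u)|\le C\kappa\rho.$$

Now regard $V_i=mW_i(r)$ as a random element of $L^2$. It vanishes where $|r|=1$. Elsewhere $\rho\le\bar\tau<m\le1/2$. For $0<u\le1$, the variable $Y_i(|\tau_i|/u)$ vanishes unless $s_i\le2u$, and so
$$|W_i(u)|\le CB\Big(1+\frac1{u\,\pi(2u)}\Big),\qquad \mathbf E|W_i(u)|\le2B.$$
By (3), $m^2|W_i(r)|\le CB\ell$. Hence $\|V_i\|_{L^2}\le CB\ell/\rho$ and, by Fubini's theorem, $\mathbf E\|V_i\|_{L^2}^2\le CB^2\ell$. By (5), the average of the $V_i$ is within
$$CB\big(\sqrt{\ell t/N}+\ell t/(\rho N)\big)\le CC_1^{-1/2}\rho$$
of its mean. Finally, (6) gives $|H|\le2\kappa\le1$ on $[-1,1]$, so truncation does not increase the error. This proves (7).

*Step 2: the bias.* Condition on $I'$ and put $X=m[Y(m)-\hat H(r)]$. Then
$$\mathbf E[X\mid\mathbf a]-\mu\xi=m[H(\xi/m)-H(r)]+m[H(r)-\hat H(r)].$$
Since $(|\tau|-\rho^{-1/2})_+\le\rho|\tau|^3$, we have
$$d:=|\xi-mr|\le|\xi-\tau|+\rho+\rho|\tau|^3,\qquad \|d\|_{L^4}\le C\rho.$$
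By (6) and $m\ge\rho$, the first term of the bias is at most $\kappa(d+d^2/\rho)$ in absolute value. Its $L^2$ norm is thus at most $C\kappa\rho$. With (1) and (7), this gives
$$\|\mathbf E[X\mathbf a]-\mu\mathbf x^*\|_2\le C(\kappa+C_1^{-1/2})\rho.$$

*Step 3: the fluctuation.* We have $\rho\le m\le\rho^{-1/2}$, $m\le\max(1,|\tau|)$ and $|m\hat H(r)|\le1/2$. By (4),
$$|X|\le CB/\rho,\qquad \mathbf E[X^2\mid\mathbf a]\le CB^2(1+|\tau|^3).$$
Lemma 2 gives $\|\mathbf z-\mathbf E[X\mathbf a]\|_{(2k)}\le CC_1^{-1/2}\rho$.

For small $\kappa$ and large $C_1$, we conclude that $\|\mathbf z-\mu\mathbf x^*\|_{(2k)}\le\rho/16$. Lemma 1 and $\mu\ge1/2$ complete the proof. ■

We fix these values of $\kappa$ and $C_1$ from now on.

**Proposition 4** *If the kernel is $\kappa$-linearizing, then $\|\hat{\mathbf x}-\mathbf x^*\|_2\le20\sigma_k+10\Delta$ with probability at least $1-e^{-t}$.*

*Proof:* If $J\le0$, then $\Delta>1/2$ and the claim is trivial. Otherwise $2n^{-1/2}\le\Delta\le2^{-J}<2\Delta$. Thus $\rho_j\ge n^{-1/2}$ and $N_j\ge2^{j-J-2}n$. With $t_j=(J-j+1)t$,
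$$N_j\rho_j^2\ge2^{J-j}\Delta^2n/4\ge C_1B^2(D+\ell t_j),\qquad \sum_{j<J}e^{-t_j}\le e^{-t}.$$

Let $j_*$ be the first $j\le J$ with $\rho_j<4\sigma_k$, or $J$ if there is none. We show by induction that $\|\mathbf v_j-\mathbf x^*\|_2\le\rho_j$ for $j\le j_*$. This holds for $j=0$. For $j<j_*$, apply Lemma 3 conditionally on the earlier batches. Except with probability $e^{-t_j}$, its output is within $\sigma_k+\rho_j/4\le\rho_{j+1}$ of $\mathbf x^*$. That output is within $2\rho_j$ of $\mathbf v_j$, so it is accepted.

The remaining rounds move the iterate by at most $4\rho_{j_*}$ in total. The final error is at most $5\rho_{j_*}\le5\max(4\sigma_k,2\Delta)$. ■

**Theorem 5** *Let $\nu,\phi>0$, and let $\theta:\mathbb R\to[-1,1]$ be any measurable link such that, for some $\nu'\ge\nu$,*
$$|\theta_o(z)-\nu'z|\le\phi z^2/2\quad\text{for all }z.\tag{8}$$
*Take $h=\kappa\nu/(2\phi)$ and $q=q_0/(\nu h)$, where $q_0(z)=6(1-z)_+$ for $z>0$. For every unit vector $\mathbf x^*$, every $k$ and every $t\ge1$, with probability at least $1-e^{-t}$,*
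$$\|\hat{\mathbf x}-\mathbf x^*\|_2\le20\sigma_k+C\,\frac\phi{\nu^2}\sqrt{\frac{k\log(ep/k)+\ell t}n}.$$
*Here $\ell=2\log(2n+1)$ in scheme (I), and $\ell\le7$ in schemes (II) and (III).*

*Proof:* For a locally bounded odd measurable function $e$, put $\bar e(r)=\int_0^1e(rz)q_0(z)\,dz$. For $r>0$,
$$\bar e(r)=\frac6{r^2}\int_0^r(r-u)e(u)\,du,\qquad \bar e\,'(r)=\frac6{r^3}\int_0^r(2u-r)e(u)\,du.$$
Therefore
$$\max\{|\bar e(r)|,\ r|\bar e\,'(r)|\}\le3\sup_{(0,r]}|e|.\tag{9}$$

By (8), $\theta_o(hz)/(\nu h)=(\nu'/\nu)z+e(z)$ with $|e(z)|\le\kappa z^2/4$. Since $\int zq_0=1$ and $\int z^2q_0=1/2$, we have $G(r)=(\nu'/\nu)r+\bar e(r)$ and $|\bar e(1)|\le\kappa/8$. Thus $\mu\ge1/2$ and $H(r)=\bar e(r)-\bar e(1)r$. By (9), $|H'(r)|\le\kappa(3|r|/4+1/8)$, which implies (6).

Evaluating (8) at $z=\nu'/\phi$ gives $\nu^2\le2\phi$, so $B=12\phi/(\kappa\nu^2)$. Apply Proposition 4. ■

**Remark** Condition (8) holds whenever $\theta'(0)\ge\nu$ and $|\theta''|\le\phi$, the setting of Chen & Banerjee (2015, Theorem 8). It also allows jumps away from the origin. Compared with their Theorem 5, the irreducible term and the term of order $k\log k/\sqrt n$ are absent, and $\log p$ becomes $\log(ep/k)$. In scheme (I) the measurement vectors remain sub-Gaussian. The running time is $O(np+n\log n)$, since $\hat H$ can be evaluated by sorting the products $s_i|\tau_i|$ and taking partial sums.

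Their estimator also admits a sharper analysis with a common gain. Section 5 shows that the resulting rate is optimal in that model.

**Proposition 6** *Let $\mathbf E\mathbf a=\mathbf 0$, $\theta'(0)\ge\nu$ and $|\theta''|\le\phi$. For $t\ge1$, put $\delta=\sqrt{(D+t)/n}$ and measure with $\mathbf u_i=h\mathbf a_i$, where $h=\sqrt{\delta/\phi}$. With probability at least $1-e^{-t}$,*
$$\Big\|\mathcal P_k\Big(\sum_iy_i\mathbf u_i\Big)-\mathbf x^*\Big\|_2\le\sigma_k+C\frac{\sqrt\phi}{\nu}\Big(\frac{D+t}n\Big)^{1/4}.$$

*Proof:* Since $\nu^2\le2\phi$, we may assume $\delta\le1$. Taylor's theorem and (1) give $\|\mathbf E[y\mathbf a]-\theta'(0)h\mathbf x^*\|_2\le C\phi h^2=C\delta$. Lemma 2 bounds the fluctuation by $C\delta$. Apply Lemma 1 with $\mu=\theta'(0)h$. ■

## 4 Recovery Analysis: General Links

We now use scheme (III) with $h=1$ and learn the kernel from the data. Fix $0<\alpha\le1$ and $L>0$. Let $\mathcal F$ be the set of odd measurable functions with $|f(z)|\le\min(2,L|z|^\alpha)$, identified almost everywhere. It is compact and metrizable in the weak-* topology of $L^\infty$. We assume only that
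$$\theta_o=b\,\operatorname{sign}+\,g\quad\text{for some unknown }b\in\mathbb R,\ g\in\mathcal F.\tag{10}$$
Write $\lambda(f)=\mathbf E[Zf(Z)]$ for a standard Gaussian $Z$. This is a continuous function on $\mathcal F$.

Consider the step functions with compact support in $(0,\infty)$, rational breakpoints and rational values, listed by description length. Let $w_1,w_2,\dots$ be the nonzero ones with integral zero. Let $f_1,f_2,\dots$ be those whose odd extensions lie in $\mathcal F$; these extensions are dense in $\mathcal F$. Put
$$F_j^f(r)=\int_0^\infty f(rz)w_j(z)\,dz,\qquad \|F\|_*=\sup_{r>0}\frac{|F(r)|}{1+r^2}.$$
Since $\int w_j=0$, the jump in (10) drops out. The variable $X_{ij}=\tilde y_iw_j(s_i)/\pi(s_i)$ therefore has mean $F_j^g(\xi_i)$ given $\mathbf a_i$.

For $r>0$ we have $F_j^f(r)=\int f(u)\,w_j(u/r)\,du/r$, and $r\mapsto w_j(\cdot/r)/r$ is continuous into $L^1$. Also $|F_j^f(r)|\le C_j\min(1,|r|^\alpha)$ uniformly over $\mathcal F$. Bounded weak-* convergence is uniform on compact subsets of $L^1$. Hence each $F_j^f$ is continuous on $\mathbb R$, and $f\mapsto F_j^f$ is continuous from $\mathcal F$ to the norm $\|\cdot\|_*$.

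The next lemma uses the classical duality argument behind Wiener's Tauberian theorem and the Müntz–Szász theorem (for the latter, see Rudin, 1987).

**Lemma 7** *Let $\mathcal G\subset\mathcal F\setminus\{0\}$ be compact and $\eta>0$. There is $j(\eta)$ such that every $g\in\mathcal G\cup(-\mathcal G)$ satisfies $\|F_j^g-\mathrm{id}\|_*<\eta$ for some $j\le j(\eta)$.*

*Proof:* By continuity and compactness, it suffices to treat a single $g\ne0$. Division by $1+r^2$ maps $\mathrm{id}$ and all $F_j^g$ into $C_0(0,\infty)$. The closure of $\{F_j^g\}$ is a linear subspace. Suppose it omits $\mathrm{id}$. The Hahn–Banach and Riesz theorems then give a signed measure $\Lambda$ on $(0,\infty)$ with
$$\int(1+r^2)\,d|\Lambda|<\infty,\qquad \int r\,d\Lambda\ne0,\qquad \int F_j^g\,d\Lambda=0\ \text{ for all }j.$$

The function $z\mapsto\int g(rz)\,d\Lambda(r)$ is orthogonal to every $w_j$, so it is almost everywhere constant. It is $O(z^\alpha)$, so the constant is zero. For $0<\operatorname{Re}\zeta<\alpha$, Fubini's theorem gives
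$$\Big(\int_0^\infty g(z)z^{-\zeta-1}\,dz\Big)\Big(\int r^\zeta\,d\Lambda(r)\Big)=0.$$
The first factor is analytic in this strip, and it is not identically zero by uniqueness of the Fourier transform. The second factor is analytic for $0<\operatorname{Re}\zeta<2$, so it vanishes identically there. Taking $\zeta=1$ gives a contradiction. ■

Set $\eta_0=\kappa/75$ and $q_j(z)=\int q_0(z/u)w_j(u)\,du/u$. This is a bounded kernel with bounded support, and
$$\|F_j^g-\mathrm{id}\|_*\le\eta_0\quad\Longrightarrow\quad q_j\text{ is }\kappa\text{-linearizing}.\tag{11}$$
To check (11), note that $G=\mathrm{id}+\bar e$ with $e=F_j^g-\mathrm{id}$. By (9), $\mu\ge1-6\eta_0\ge1/2$, and $|H'|\le14\eta_0$ on $[1/2,3/2]$. If $|r-1|>1/2$, then (9) gives $|H(r)|\le3\eta_0(1+|r|)^2\le75\eta_0|r-1|^2$. So (6) holds at $1$, and by oddness at $-1$.

**Choosing the kernel.** Split the sample into three parts of size $\lfloor n/3\rfloor$. Put $Q=\lceil\log n\rceil$ and $c_j=2^{-j}\|w_j/\pi\|_\infty^{-2}$.

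1. On the first part, compute $\mathbf v^{(j)}=\mathcal P_k(\sum_iX_{ij}\mathbf a_i)$ for $j\le Q$.
2. On the second part, choose $(\hat{\mathbf v},\hat f)$ among the pairs $(\mathbf v^{(j)},f_l)$ with $j,l\le Q$ to minimize
$$\sum_i\sum_{j\le Q}c_j\big(X_{ij}-F_j^f(\langle\mathbf a_i,\mathbf v\rangle)\big)^2.$$
If $\lambda(\hat f)<0$, negate both $\hat{\mathbf v}$ and $\hat f$. This leaves the loss unchanged.
3. Let $\hat\jmath$ be the first $j\le Q$ with $\|F_j^{\hat f}-\mathrm{id}\|_*\le\eta_0/2$, or $1$ if there is none. Run the estimator of Section 2 on the third part with kernel $q_{\hat\jmath}$.

This procedure needs only $\alpha,L,K,k,t$. Each $F_j^{f_l}$ is piecewise of the form $c+c'/r$, so it takes polynomially many real-number operations.

**Theorem 8** *For every compact $\mathcal G\subset\mathcal F\setminus\{0\}$, in particular for every single $g\ne0$, there is a constant $C_{\mathcal G}=C(\mathcal G,\alpha,L,K)$ with the following property. If (10) holds with $g\in\mathcal G$, then for every unit vector $\mathbf x^*$, every $k$ and every $t\ge1$, with probability at least $1-3e^{-t}$ there is a sign $\varsigma$ such that*
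$$\|\hat{\mathbf x}-\varsigma\mathbf x^*\|_2\le C_{\mathcal G}\Big(\sigma_k+\sqrt{\frac{k\log(ep/k)+t}n}\Big).$$
*If $\lambda>0$ on $\mathcal G$, one can take $\varsigma=1$.*

*Proof:* Call $\varsigma=1$ permitted, and call $\varsigma=-1$ permitted unless $\lambda>0$ on $\mathcal G$. Let $j_0=j(\eta_0/4)$. For a unit vector $\mathbf v$, put $\tau=\langle\mathbf a,\mathbf v\rangle$ and
$$\mathcal L(\mathbf v,f)=\sum_{j\ge1}c_j\,\mathbf E\big(F_j^g(\xi)-F_j^f(\tau)\big)^2.$$
Since $|F_j^f|\le2\|w_j/\pi\|_\infty$, the $j$th term is at most $16\cdot2^{-j}$.

Consider any sequence of dimensions, laws of $\mathbf a$, unit vectors $\mathbf x^*,\mathbf v$, and functions $g\in\mathcal G$, $f\in\mathcal F$. Along a subsequence, $g$ and $f$ converge and $(\xi,\tau)$ converges in law. Second moments converge too, because fourth moments are bounded. By the continuity noted above, $\mathcal L$ converges to the same expression evaluated at the limits. We use this compactness twice.

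*(i) There is $\gamma>0$ such that $\mathcal L(\mathbf v,f)\le2\gamma$ and $\lambda(f)\ge0$ imply $\max_{j\le j_0}\|F_j^f-F_j^{\varsigma g}\|_*\le\eta_0/4$ for a permitted $\varsigma$.*

Otherwise there is a limit with $\mathcal L=0$, $\mathbf E\xi^2=\mathbf E\tau^2=1$, $\lambda(f)\ge0$, and $f\ne\varsigma g$ for every permitted $\varsigma$. Almost surely, $z\mapsto g(\xi z)-f(\tau z)$ is orthogonal to all $w_j$. It is therefore constant almost everywhere on $(0,\infty)$, and the bound at the origin makes it zero.

Since $g\ne0$ and $\mathbb P(\xi\ne0)>0$, we get $f\ne0$. So $\xi$ and $\tau$ vanish together, and elsewhere $f=g(\omega\,\cdot)$ with $\omega=\xi/\tau$. Distinct nonzero values of $\omega$ give distinct functions. Indeed, $g=g(\omega\,\cdot)$ forces $g=0$ by iteration if $|\omega|<1$, and by oddness if $\omega=-1$. Thus $\xi=\omega\tau$ for a constant $\omega$, and the second moments give $\omega=\pm1$. Then $f=\omega g$, and $\lambda(f)\ge0$ shows that $\omega$ is permitted. This is a contradiction.

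*(ii) There are $\beta>0$ and $l_0$ such that $\|\mathbf v-\mathbf x^*\|_2\le\beta$ implies $\min_{l\le l_0}\mathcal L(\mathbf v,f_l)\le\gamma$.*

Otherwise take counterexamples with $\beta\to0$ and $l_0\to\infty$, and pass to a subsequence on which $g$ converges. By density, we can choose $l\le l_0$ so that $f_l$ has the same limit as $g$. In the limit $\xi=\tau$, so $\mathcal L\to0$ along a subsequence. This is again a contradiction.

Now put $\delta=\sqrt{(D+t)/n}$. Errors never exceed $2$, so we may assume that $\sigma_k+\delta$ is below any chosen constant depending on $(\mathcal G,\alpha,L,K)$. As $n\ge\delta^{-2}$, both $n$ and $Q$ are then as large as needed.

Fix a small $\eta$, and take $j\le j(\eta)$ from Lemma 7. By (1) and Lemmas 1 and 2, with probability at least $1-e^{-t}$,
$$\|\mathbf v^{(j)}-\mathbf x^*\|_2\le\sigma_k+C\eta+C\|w_j/\pi\|_\infty\,\delta\le\beta.$$
By (ii), some candidate pair has $\mathcal L\le\gamma$.

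In step 2, each sample contributes a loss in $[0,9]$. Its expectation equals $\mathcal L$ plus a term independent of the pair, up to an error of $16\cdot2^{-Q}$. By Hoeffding's inequality, with probability at least $1-e^{-t}$ all $Q^2$ empirical means are within $C\sqrt{(t+\log Q)/n}$ of their expectations. Hence $\mathcal L(\hat{\mathbf v},\hat f)\le2\gamma$.

Take $\varsigma$ from (i). By the choice of $j_0$, some $j\le j_0$ passes the test in step 3. Therefore $\hat\jmath\le j_0$, and (i) gives $\|F_{\hat\jmath}^{\varsigma g}-\mathrm{id}\|_*\le\eta_0$. The variables $(\tilde y_i,s_i,\mathbf a_i)$ have the same law under $(\varsigma\mathbf x^*,\varsigma\theta_o)$ as under $(\mathbf x^*,\theta_o)$. So (11) and Proposition 4 apply to the third part with signal $\varsigma\mathbf x^*$. The value of $B$ is bounded by its maximum over $q_1,\dots,q_{j_0}$. ■

**Corollary 9** *If $|\theta_o(z)|\le L|z|^\alpha$ and $\lambda(\theta)\ge\lambda_0>0$, then with probability at least $1-3e^{-t}$,*
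$$\|\hat{\mathbf x}-\mathbf x^*\|_2\le C(\lambda_0,\alpha,L,K)\Big(\sigma_k+\sqrt{(D+t)/n}\Big).$$

*Proof:* We have $\lambda(\theta_o)=\lambda(\theta)$. Take $b=0$ and $\mathcal G=\{g\in\mathcal F:\lambda(g)\ge\lambda_0\}$. ■

**Remark** The condition $\lambda>0$ is the one in the Gaussian result of Chen & Banerjee (2015, Theorem 3). Theorem 8 also covers links with $\lambda=0$, up to the unavoidable sign. Its only exclusion among odd links satisfying (10) is $\theta=b\operatorname{sign}$, and this exclusion is necessary. With Bernoulli base vectors, that link cannot distinguish $(2,1)/\sqrt5$ from $(2,-1)/\sqrt5$ (Ai et al., 2014), whatever the gains.

## 5 Lower Bounds

Let $\mathbf a_i$ be uniform on $\{\pm1\}^p$, let $2\le k\le p$, and let $A=\nu^2/\phi\le1/2$. The parameters are a $k$-sparse unit signal and an odd $C^2$ link with $\theta'(0)\ge\nu$ and $|\theta''|\le\phi$. For odd links the signs of the gains are immaterial, so we write $\mathbf u_i=(\nu/\phi)s_i\mathbf a_i$ with $s_i\ge0$.

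We say that *the error is at least $r$* if every estimator errs by at least $r$, with probability at least $1/4$, for some parameter. Constants in this section are absolute.

**Theorem 10**

*(a) For arbitrary gains, even depending on the base vectors and on earlier bits, the error is at least $c\min\{1,A^{-1}\sqrt{D/n}\}$.*

*(b) For a common deterministic gain, it is at least $c\min\{1,A^{-1/2}(D/n)^{1/4}\}$.*

*Suppose next that the gains are chosen in advance, independently of the base vectors.*

*(c) If all $s_i\le M$, where $M\ge1$, it is at least $c(AM)^{-1}\sqrt{(\log n)/n}$ for $n\ge n_0(A,M)$.*

*(d) If $n^{-1}\sum_i\mathbf Es_i^2\le P$, where $P\ge1$, it is at least $cA^{-1}\sqrt{(\log^*n)/(Pn)}$ for $n\ge n_0(A)$.*

*Proof:* We use links $\theta(z)=A\vartheta(\phi z/\nu)$. They are admissible if $\vartheta$ is odd and $C^2$, with $|\vartheta|\le2$, $\vartheta'(0)\ge1$ and $|\vartheta''|\le1$. The reference choice is $\vartheta=\tanh$, for which $|\vartheta''|<4/5$. The Kullback–Leibler divergence of a bit with mean $v$ from a bit with mean $v_0\in[-1/2,1/2]$ is at most $\frac43(v-v_0)^2$.

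*Part (a).* The Varshamov–Gilbert bound, in its usual or sparse form, gives a $c$-separated set $\mathcal W$ of $(k-1)$-sparse unit vectors in $\mathbb R^{p-1}$ with $|\mathcal W|\ge2$ and $\log|\mathcal W|\ge cD$. For $0<\delta\le1$, consider the signals $\mathbf e_1$ and $(\sqrt{1-\delta^2},\delta\mathbf w)$ with $\mathbf w\in\mathcal W$. They are $c\delta$-separated and lie within $\sqrt2\delta$ of $\mathbf e_1$.

The derivative of $z\mapsto\tanh(sz)$ is at most $\min(s,1/|z|)$. Treating $|\xi-a|\le1/2$ and $|\xi-a|>1/2$ separately gives
$$|\tanh(s\xi)-\tanh(sa)|\le\min(s,4)\,|\xi-a|\quad\text{for }a=\pm1.$$
By the chain rule, each alternative has divergence at most $CnA^2\delta^2$ from the model with signal $\mathbf e_1$. If these divergences are at most $\frac1{50}\log|\mathcal W|$, the error is at least half the separation (Tsybakov, 2009, Theorem 2.5). Choosing $\delta=c\min\{1,A^{-1}\sqrt{D/n}\}$ proves (a).

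*A two-point family.* For $0<\rho\le1/2$, put
$$\omega=\sqrt{2-\rho^2},\qquad \mathbf x(\rho)=\tfrac12(\omega+\rho,\ \omega-\rho,\ 0,\dots,0).$$
Then $\langle\mathbf a,\mathbf x(\rho)\rangle$ equals $a_1\omega$ if $a_1=a_2$, and $a_1\rho$ otherwise. For $0<\delta\le\rho/5$, let $\rho'=\rho-\delta$ and $\omega'=\sqrt{2-\rho'^2}$. We have $0\le\omega'-\omega\le\rho\delta$ and $\|\mathbf x(\rho)-\mathbf x(\rho')\|_2\ge\delta/\sqrt2$.

*Part (b).* For a common gain $s$, the proof of (a) gives the lower bound $c\min\{1,(As)^{-1}\sqrt{D/n}\}$. It remains to prove the lower bound $c\min(1,s)$ for $s>0$, since the larger of the two gives (b).

Take $\rho=1/2$. Add to $\tanh$ two smooth bumps of half-width $s/5$, centered at $s\rho'$ and $s\omega'$, and extend oddly. Their supports are disjoint and avoid the origin. Choose their heights so that
$$\vartheta(s\rho')=\tanh(s\rho),\qquad \vartheta(s\omega')=\tanh(s\omega).$$
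The heights are at most $3\delta\min(1,s)$ in absolute value, so the bumps have second derivative at most $C\delta/\min(1,s)$. For $\delta=c\min(1,s)$ the link is admissible. The pairs $(\mathbf x(\rho),\tanh)$ and $(\mathbf x(\rho'),\vartheta)$ then generate the same law, which proves (b).

*A bound for general gains.* Let $\psi:\mathbb R\to[0,1]$ be smooth and even, equal to $1$ on $[-1,1]$ and to $0$ outside $[-2,2]$. For $1\le M\le1/\rho$, put
$$\vartheta(z)=\tanh z+\frac\delta\rho\,z\,\psi\Big(\frac z{M\rho}\Big).$$
The added term is at most $2M\delta$ in absolute value and has second derivative at most $C\delta/(M\rho^2)$. So $\vartheta$ is admissible if $\delta\le c\rho^2$. For $s\le M$, the first-order terms cancel:
$$|\vartheta(s\rho')-\tanh(s\rho)|\le\delta s\,(s^2\rho^2+\delta/\rho)\le2\delta M^3\rho.$$
For $s>M$, the same difference is at most $4\delta\min(s,1/\rho)$. Moreover,
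$$|\vartheta(s\omega')-\tanh(s\omega)|\le\delta\rho+2\delta(s/\rho)\,1\{s\le2M\rho\}.$$

Let $s$ now have the average law of the $s_i$. The divergence between the two samples is at most $CnA^2\delta^2I$, where
$$I=M^6\rho^2+\mathbf E\big[\min(s,1/\rho)^2;\,s>M\big]+\rho^{-2}\,\mathbf E\big[s^2;\,s\le2M\rho\big].$$
If the divergence is at most $1/2$, Pinsker's inequality shows that every test fails with probability at least $1/4$ under one of the two models. The error is therefore at least
$$c\min\big\{\rho^2,\ (A\sqrt{nI})^{-1}\big\}.\tag{12}$$
The last term of $I$, summed over all dyadic $\rho$, is at most $6M^2$. Among any $S$ dyadic values of $\rho$, one therefore makes this term at most $6M^2/S$.

*Part (c).* The middle term of $I$ vanishes. Choose $\rho$ among the dyadic numbers in $[n^{-1/5},n^{-1/10}]$. For large $n$ this gives $I\le CM^2/\log n$ and $\rho^2\ge n^{-2/5}$. Now apply (12).

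*Part (d).* Put $M_1=3$, $S_l=M_l^3$ and $M_{l+1}=16^{S_l}$. Let $l_*$ be the largest index with $M_{l_*+1}\le n^{1/4}$. Since $M_{l+1}\le2^{2^{2^{M_l}}}$, we have $l_*\ge c\log^*n$ for large $n$. Some $l\in(l_*/2,l_*]$ satisfies
$$\mathbf E[s^2;\,M_l<s\le M_{l+1}]\le2P/l_*.$$
Take $M=M_l$, and choose $\rho$ among the numbers $2^{-j}$ with $S_l<j\le2S_l$. Then $\rho^2\ge1/M_{l+1}\ge n^{-1/4}$. Using Markov's inequality for $s>M_{l+1}$, and $M_l\ge l$, we get
$$I\le\frac1{M_l}+\frac{2P}{l_*}+\frac P{M_{l+1}}+\frac6{M_l}\le\frac{CP}{l_*}.$$
Now apply (12). ■

**Remark** Take $t=2$ in the upper bounds. Part (b) matches Proposition 6. Parts (a) and (c) together match Theorem 5 for scheme (I), and part (a) matches it for schemes (II) and (III). By part (d), error $O(n^{-1/2})$ for fixed $k,p$ requires $P\ge c'\log^*n$ for some $c'>0$. Scheme (II) attains this order.

## 6 Conclusions

One random gain per measurement removes the irreducible error of sub-Gaussian 1-bit CS and restores the Gaussian rate, for an unknown link and with misspecified sparsity allowed. For smooth links, the bounds are optimal in $n$, $k$, $p$ and the link parameters, and a common gain can reach only the square root of the optimal rate.

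Two questions remain open. The constant in Theorem 8 comes from compactness and is not explicit. We also do not treat links whose odd part is a nonzero multiple of the sign function and whose even part is nonconstant.
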